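# Maximum Likelihood Embedding of Logistic Random Dot Product Graphs Is Eigenvalue Thresholding, in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a logistic random dot product graph, the log-odds of an edge is the inner product of two latent vectors. Spectral embedding has been proposed as an approximation to maximum likelihood (ML) in this model. We determine what unconstrained ML does at the scale of the detection threshold, in every fixed dimension, for Gaussian latent positions and zero offset. The graph may be fully or partially observed. Outside a vanishing fraction of the nodes, the ML embedding is a spectral embedding with a hard threshold. It keeps an eigenvalue of the normalized adjacency matrix only if it exceeds $\sqrt{8\log2}\approx2.355$, although every outlier above $2$ is informative. The other dimensions memorize noise and are uncorrelated with the discarded signal. The main tool is a sharp finite-sample inequality: in logistic regression of fair coin flips on any design with $d$ covariates, the expected maximum log-likelihood ratio is at most $2d\log2$.

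## 1 Introduction

Spectral clustering represents the nodes of a graph by a few eigenvectors. Its behavior under weak signal is well understood. A latent direction of normalized strength $\theta$ produces an informative eigenvector when $\theta>1$ [2], and in the symmetric two-block Stochastic Block Model (SBM) no method succeeds when $\theta<1$ [3].

Latent space models [4] offer a likelihood-based alternative. O'Connor, Médard and Feizi [1] studied the logistic Random Dot Product Graph (RDPG),
$$P_{ij}=l(v_i\cdot v_j-\mu),\qquad l(t)=1/(1+e^{-t}).$$
They argued that scaled eigenvectors of the centered adjacency matrix asymptotically maximize its likelihood, provided that the ML positions are short and of comparable lengths. They left open whether the ML positions satisfy this hypothesis, whether ML reaches the recovery thresholds, and how it performs asymptotically.

Later theory for this and related models bounds the fitted positions or logits [5–8]. The closest work at the scale of the detection threshold is by Grant, Jagannath and Ko [9]. They give a variational formula for rank-one ML with coordinates confined to a compact set. Such constraints exclude by assumption the behavior that the questions of [1] concern.

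In this paper, we solve the unconstrained problem for every fixed true and fitted dimension, when $\mu=0$ and the positions are Gaussian. The maximum log-likelihood ratio per node converges to
$$\sum_{k=1}^d\max\{\lambda_k^2/4,\ 2\log2\},$$
where $\lambda_k$ is the limit of the $k$-th normalized eigenvalue. Each dimension either follows an eigenvector or memorizes, on average, two entries of the adjacency matrix per node. Every latent direction therefore has its own discontinuous transition, at
$$\theta_c=\sqrt{2\log2}+\sqrt{2\log2-1}\approx1.799 .$$

The difficulty is to bound memorization. A few nodes with very long vectors act as covariates for all the others, and ML is free to choose these covariates. We thus need the exact worst case of overfitting in logistic regression, over all designs. Chardon, Pathak and Zhivotovskiy [10] study design-free bounds, and their Proposition 3.1 bounds the expected log-likelihood ratio by $1+\log2$ for one covariate. Cover's count of separable labelings [11], extended to Gaussian designs with signal in [12], suggests the value $2d\log 2$ for fair labels. We prove that this value is exact for every $d$. We also prove that memorization and spectral fitting gain nothing by sharing dimensions.

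## 2 Logistic Random Dot Product Graphs

### 2.1 Definitions

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. Put
$$L=2\log2,\qquad \phi(t)=t-\log\cosh t=\log2-\log(1+e^{-2t}).$$

**Definition 1 (Model).** Fix $\theta_1\ge\dots\ge\theta_r>0$, let $\Theta=\mathrm{diag}(\theta_k)$, and set $\theta_k=0$ for $k>r$. Let $X\in\mathbb R^{n\times r}$ have independent $N(0,1)$ entries, with rows $x_i$ and columns $X_k$. Let $(\log n)^{40}\le\Delta\le n$. The graph $A$ is a logistic RDPG with $\mu=0$ and positions
$$v_i^*=\sqrt2\,\Delta^{-1/4}\,\Theta^{1/2}x_i .$$
Each pair is observed independently with probability $\Delta/n$, and $\Omega$ is the adjacency matrix of the observed pairs. The choice $\Delta=n$ gives a fully observed graph.

Define $B_{ij}=\Omega_{ij}(2A_{ij}-1)$ and $\bar B=B/\sqrt\Delta$. Fix a fitted dimension $d$, which need not equal $r$. Write a candidate embedding as $V=\sqrt2\,\Delta^{-1/4}Z$, where $Z\in\mathbb R^{n\times d}$ has rows $z_i$. Its log-likelihood ratio against $V=0$ is
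$$F(Z)=\sum_{i<j}\phi\big(B_{ij}\,z_i\cdot z_j/\sqrt\Delta\big).$$

**Definition 2 (ML embedding).** Fix any positive sequence $\epsilon_n\to0$. An ML embedding is any $Z$ with $F(Z)\ge\sup F-\epsilon_nn$. Exact maximizers are included whenever they exist.

**Definition 3 (Hubs).** Let $M=(\log n)^2$. The hubs of $Z$ are $H=\{i:|z_i|>M\}$, and $Z^\circ$ is $Z$ with these rows set to zero. With $u_i=z_i/\sqrt\Delta$ for $i\in H$, the hub gain is
$$\Gamma_H(u,Z^\circ)=\sum_{j\notin H}\sum_{i\in H}\phi(B_{ij}\,u_i\cdot z_j).$$

Let $\lambda(\theta)=\theta+1/\theta$ for $\theta>1$ and $\lambda(\theta)=2$ otherwise, and put $\lambda_k=\lambda(\theta_k)$. Then $\lambda(\theta_c)^2/4=L$. Define
$$s=\#\{k\le d:\theta_k>\theta_c\},\qquad \Phi=\sum_{k=1}^d\max\{\lambda_k^2/4,L\}.$$
We call the parameters *regular* if no $\theta_k$ with $k\le d$ equals $\theta_c$, and if $\theta_d>\theta_{d+1}$ in the case $s=d$.

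Asymptotic statements hold with probability tending to one, uniformly over the embeddings concerned. Constants $c,C$ may depend on $d$ and $\Theta$.

### 2.2 Overfitting in Logistic Regression

For each node $j$, the inner sum in $\Gamma_H$ is a logistic regression with design $u$ and parameter $z_j$. We bound it through median regression. All proofs are in Section 5.

**Lemma 1.** *Let $\eta_1,\dots,\eta_k$ have distribution function $l$, and let $g\sim N(0,I_m)$, all independent. For all $u_1,\dots,u_k\in\mathbb R^d$ and $T\in\mathbb R^{m\times d}$,*
$$\mathbb E\inf_{z\in\mathbb R^d}\Big\{\sum_i|\eta_i-u_i\cdot z|+L|g-Tz|^2\Big\}\ge L(k+m-d).$$

Each of the $k+m$ observations has expected loss $L$ at $z=0$. Thus no design lets $d$ parameters do better, on average, than interpolating $d$ observations.

**Theorem 1.** *Let $\varepsilon_1,\dots,\varepsilon_k$ be uniform signs, and let $g\sim N(0,I_m)$, all independent. For all $u_1,\dots,u_k\in\mathbb R^d$ and $T\in\mathbb R^{m\times d}$,*
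$$\mathbb E\sup_{z\in\mathbb R^d}\Big\{\sum_i\phi(\varepsilon_iu_i\cdot z)+g\cdot Tz-\frac{|Tz|^2}{4L}\Big\}\le Ld. \tag{1}$$
*The constant is optimal for every $d$, even with $T=0$.*

For $T=0$, the expected likelihood ratio statistic is therefore at most $4d\log2$ under every design, compared with the mean $d$ in Wilks' theorem. The Gaussian term alone also attains equality when $T$ has rank $d$. Having both extremes in one inequality is what makes the threshold below exact.

### 2.3 Maximum-Likelihood Inference of Latent Position Vectors

We compare ML with the following procedure.

> **Algorithm 1: Thresholded spectral embedding**
> 1. Compute the $d$ largest eigenvalues $\hat\lambda_k$ of $\bar B$, with unit eigenvectors $e_k$.
> 2. Let column $k$ of $Z^{\rm sp}$ be $(n\hat\lambda_k)^{1/2}e_k$ if $\hat\lambda_k>\sqrt{8\log2}$, and zero otherwise.
> 3. Return $V=\sqrt2\,\Delta^{-1/4}Z^{\rm sp}$.

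We start with standard spectral facts.

**Lemma 2.** *(i) One can couple $B$ with a matrix $B^0$ whose entries on $\Omega$ are independent uniform signs given $(\Omega,X)$, so that $W=B^0/\sqrt\Delta$ satisfies*
$$\|W\|\to2,\qquad\|\bar B-W-X\Theta X^T/n\|\to0 .$$
*Given $(\Omega,X)$, the coupling is independent across pairs.*

*(ii) For fixed $k$, $\hat\lambda_k\to\lambda_k$. For the $k$ with $\theta_k>1$, there are vectors $f_k$ with entries $O(\sqrt{\log n})$ such that*
$$f_k\cdot f_{k'}/n\to\delta_{kk'},\qquad|\bar Bf_k-\lambda_kf_k|=o(\sqrt n),\qquad(f_k\cdot X_k/n)^2\to1-\theta_k^{-2}.$$

Next we separate the hubs. On the remaining nodes, the quadratic approximation proposed in [1] is valid. Put $h_n=n(\log n)^{-13/4}$.

**Lemma 3.** *For every $Z$, with $P=Z^\circ Z^{\circ T}/n$,*
$$F(Z^\circ)/n=\tfrac12\langle P,\bar B\rangle-\tfrac14|P|^2+o(1). \tag{2}$$
*If $F(Z)\ge0$, then $|H|\le h_n$ and*
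$$F(Z)\le F(Z^\circ)+\Gamma_H(u,Z^\circ)+o(n). \tag{3}$$

Let $G\in\mathbb R^{n\times d}$ be an auxiliary standard Gaussian matrix, independent of everything else. Theorem 1 implies that correlation with $G$ or $X$ must be paid for in hub gain.

**Lemma 4.** *Simultaneously for all $H$ with $|H|\le h_n$, all $u$, all $O\in\mathbb R^{n\times d}$ with orthonormal columns vanishing on $H$, and all $Z$ with columns in the span of $O$,*
$$\Gamma_H(u,Z)\le L\big(nd-|O^TG|^2-|O^TX|^2\big)+o(n).$$

The matrix $G$ stands in for the noise $W$, in the following sense.

**Lemma 5.** *Fix $C_0,\epsilon>0$ and condition on an $\Omega$ satisfying (5) below. Let $\mathcal Z$ be any set of matrices with rows of norm at most $M$ and $|Z|^2\le C_0n$. Let $U$ be any deterministic function on $\mathcal Z$ that is bounded above. For large $n$, with probability at least $1-e^{-cn}$,*
$$\sup_{\mathcal Z}\big\{\tfrac12\langle ZZ^T,W\rangle+U(Z)\big\}\le\mathbb E_G\sup_{\mathcal Z}\big\{n^{-1/2}\langle G,Z(Z^TZ)^{1/2}\rangle+U(Z)\big\}+\epsilon n .$$
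*Here $c=c(C_0,\epsilon)>0$, and the statement is uniform in $\mathcal Z$ and $U$.*

These lemmas reduce ML to an optimization over $Q\succeq0$, $a\in\mathbb R^{d\times d}$, $b\in\mathbb R^{d\times r}$ and $\gamma\in\mathbb R$:
$$\begin{aligned}\max\quad&\langle Q,\ a+\tfrac12b\Theta b^T\rangle-\tfrac14|Q|^2+\gamma,\\&aa^T+bb^T\preceq I,\qquad\gamma\le L(d-|a|^2-|b|^2).\end{aligned}\tag{4}$$

**Lemma 6.** *The value of Optimization (4) is at most $\Phi$. For regular parameters, at every feasible point with value $\Phi$, the eigenvalues of $Q$ are $\lambda_1,\dots,\lambda_s,0,\dots,0$, we have $\gamma=L(d-s)$, and the columns of $b$ with index $k>s$ vanish.*

An explicit construction matches this bound.

**Lemma 7.** $\sup F\ge\Phi n-o(n)$.

Together, the lemmas give the main result.

**Theorem 2.** *In the model of Definition 1, for every fixed $d$,*
$$\frac1n\sup_ZF(Z)\longrightarrow\sum_{k=1}^d\max\Big\{\frac{\lambda_k^2}4,\ 2\log2\Big\}\quad\text{in probability}.$$
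*For regular parameters, every ML embedding $Z$ has $o(n)$ hubs and satisfies:*

1. *$|Z^\circ Z^{\circ T}-Z^{\rm sp}Z^{{\rm sp}\,T}|=o(n)$.*
2. *Its hub gain is $2(d-s)n\log2+o(n)$.*
3. *For $s<k\le r$, the projection of $X_k$ onto the column span of $Z$ has norm $o(\sqrt n)$. The same holds for $Z^\circ$.*

Part 3 is invariant under linear transformations of the embedding. Rescaling or whitening, with or without the hubs, does not bring back a discarded direction.

## 3 Asymptotic Performance over Synthetic Networks

Suppose that the strengths $\theta_1,\dots,\theta_r$ are distinct, the parameters are regular, and $k\le\min(d,r)$. Lemma 2 and Theorem 2 give the following limiting squared correlations with $X_k$. For ML, we use the $k$-th principal axis of $Z^\circ$.

| Strength | Eigenvector $e_k$ | ML embedding |
|---|---|---|
| $1<\theta_k<\theta_c$ | $1-\theta_k^{-2}$ | $0$ |
| $\theta_k>\theta_c$ | $1-\theta_k^{-2}$ | $1-\theta_k^{-2}$ |

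At $\theta_c$, the squared correlation of ML jumps from $0$ to about $0.69$. The top $d$ eigenvectors, which the method of [1] uses, span the ML embedding of the non-hubs when $\theta_d>\theta_c$. When $1<\theta_d<\theta_c$, they recover a direction that ML loses.

The hypothesis of comparable lengths in [1] fails whenever $s<d$. Indeed, $\phi(t)\le t$ gives $\Gamma_H\le\|\bar B\|\,|Z-Z^\circ|\,|Z^\circ|$, and $|Z^\circ|^2=O(n)$. By part 2, the $o(n)$ hubs carry a positive fraction of $|Z|^2$.

The loss of signal also occurs in block models.

**Corollary 1.** *In Definition 1, take $r=1$ and let the $x_i$ be uniform signs, so that $A$ is a symmetric two-block SBM. If $\theta_1<2\theta_c/\pi\approx1.145$, then for every $d$ we have $\sup F/n\to2d\log2$, and the projection of $X_1$ onto the column span of any ML embedding has norm $o(\sqrt n)$.*

In this sense, ML embedding misses the partial recovery threshold $\theta_1=1$ in every fixed dimension.

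## 4 Discussion

At the scale of the detection threshold, unconstrained ML assigns each dimension to whichever is worth more: an eigenvector, worth $\lambda_k^2/4$ per node, or memorization, worth $2\log2$. The resulting threshold does not depend on the true dimension, the fitted dimension, or the sampling rate.

The sharp result has two restrictions. The assumption $\mu=0$ makes the two labels equally likely, which the proof of Theorem 1 uses. Gaussian positions are used in Lemma 1, and we do not claim that the constant in Corollary 1 is sharp. Thresholds in general dimension for other offsets and other latent distributions remain open. We also do not address nonlinear functions of the embedding.

## 5 Proofs

**Proof of Lemma 1.** Appending a zero row to $T$ adds $L$ to both sides, so assume $m\ge d$. The infimum is upper semicontinuous in $(u,T)$ and is bounded by the value at $z=0$. By Fatou's lemma, it suffices to treat a dense set of designs. We therefore assume that $T$ is injective and that any $d$ or fewer of the $u_i$ are linearly independent.

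The minimizer $z$ is then unique and has all moments. Put
$$h_i=u_i\cdot z,\qquad I=\{i:\eta_i=h_i\},\qquad\sigma_j=\mathrm{sign}(\eta_j-h_j)\ \ (j\notin I),\qquad\rho=g-Tz .$$
Almost surely $|I|\le d$.

*The law of the solution.* We decompose according to $I$ and $\sigma$, as in the finite-sample theory of regression quantiles [13]. The optimality condition says that $\rho$ lies in
$$\mathcal P_{I,\sigma}=\Big\{\rho:\ 2L\,T^T\rho+\sum_{j\notin I}\sigma_ju_j\in\sum_{i\in I}[-u_i,u_i]\Big\}.$$
This polyhedron does not depend on $z$. Its affine hull is parallel to $N_I=\{\rho:T^T\rho\in\mathrm{span}(u_i:i\in I)\}$, which has dimension $m-d+|I|$.

The event that the pattern is $(I,\sigma)$ is parametrized by $z\in\mathbb R^d$, $\rho\in\mathcal P_{I,\sigma}$ and $t_j>0$, through
$$\eta_i=h_i\ \ (i\in I),\qquad\eta_j=h_j+\sigma_jt_j\ \ (j\notin I),\qquad g=Tz+\rho .$$
This affine map is between spaces of dimension $k+m$, and its linear part is injective. Indeed, if $u_i\cdot z=0$ on $I$ and $Tz=-\rho$ with $\rho\in N_I$, then $|Tz|^2=-z\cdot T^T\rho=0$. Its absolute Jacobian depends only on $I$. Integrating out the $t_j$, the density of $(I,\sigma,z,\rho)$ is
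$$C_I\prod_{i\in I}l'(h_i)\prod_{j\notin I}l(-\sigma_jh_j)\ e^{-|Tz+\rho|^2/2}.$$

Put $\alpha=\mathbb E\sum_{j\notin I}\sigma_jh_j$ and $\beta=\mathbb E\,\rho\cdot Tz$. The involution $(\sigma,\rho)\mapsto(-\sigma,-\rho)$ preserves the reference measure. Since $l(-t)/l(t)=e^{-t}$, the log-ratio of the density to its reflection is $-\sum_j\sigma_jh_j-2\rho\cdot Tz$. Relative entropy is nonnegative, so
$$\alpha+2\beta\le0 .$$

*The absolute residuals.* Given $(I,\sigma,z,\rho)$, the mean of $t_j$ is $\nu(\sigma_jh_j)$, where
$$\nu(h)=\mathbb E[\eta-h\mid\eta>h]=(1+e^h)\log(1+e^{-h}).$$
The derivative $\nu'(h)=e^h\log(1+e^{-h})-1$ is increasing. Hence $\nu(h)\ge L-(1-\log2)h$, and
$$\mathbb E\sum_i|\eta_i-h_i|\ge L\,\mathbb E(k-|I|)-(1-\log2)\alpha .$$

*The squared residuals.* For fixed $\eta$, the map $g\mapsto Tz$ is a proximal map, so $\rho$ is Lipschitz in $g$. On each piece above, the derivative of $\rho$ in $g$ is a projection onto $N_I$. Stein's identity [14] gives $\mathbb E\,g\cdot\rho=\mathbb E(m-d+|I|)$. Therefore
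$$\mathbb E|\rho|^2=\mathbb E(m-d+|I|)-\beta .$$

*Rescaling.* Let $D$ be the left side of the lemma minus its right side. The last three estimates give
$$D\ge-(1-\log2)\alpha-L\beta\ge-2(L-1)\beta .$$
Replace $T$ by $e^\tau T$. Differentiating at the unique minimizer gives $D'(\tau)=-2L\beta(\tau)$. Differentiation under the expectation is justified because $|\rho|^2$ and $|e^\tau Tz|^2$ are at most $C(|g|^2+\sum_i|\eta_i|)$.

Thus $D\ge\kappa D'$ with $\kappa=1-1/L>0$, and $e^{-\tau/\kappa}D(\tau)$ is nonincreasing. It tends to zero as $\tau\to\infty$, because $D$ is bounded. Hence $D(0)\ge0$. ∎

**Proof of Theorem 1.** Replace $u_i$ by $u_i/2$ and $T$ by $2LT$. Then (1) becomes
$$\mathbb E\inf_z\Big\{\sum_i\log(1+e^{-\varepsilon_iu_i\cdot z})+L|g-Tz|^2\Big\}\ge L\Big(\frac k2+m-d\Big).$$
For a logistic variable $\eta$, we have $\log(1+e^{-\varepsilon h})=\mathbb E(\varepsilon(\eta-h))_+$. An infimum of expectations is at least the expected infimum. So it suffices to prove the bound with the losses $(\varepsilon_i(\eta_i-u_i\cdot z))_+$.

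We use an analogue of the deletion and restriction step in Cover's argument [11]. If $\psi\ge0$ is convex and $w$ is affine, then
$$\inf(\psi+w_+)+\inf(\psi+w_-)\ge\inf\psi+\inf(\psi+|w|).$$
To see this, evaluate the two functions on the left at arbitrary points $z_1$ and $z_2$. If $w(z_1)\ge0$ or $w(z_2)\le0$, the bound is immediate. Otherwise $w$ vanishes at a point $z_0$ between them. Convexity then gives $\psi(z_1)+\psi(z_2)\ge\psi(z_0)+\psi(z_1+z_2-z_0)$, which suffices.

Apply this to one index at a time, conditionally on all other variables. The expected infimum does not increase if the $i$-th loss is replaced by $|\eta_i-u_i\cdot z|$ with probability $1/2$, and by $0$ otherwise. On average $k/2$ losses remain, and Lemma 1 proves (1).

For optimality, take $d=1$, $T=0$ and $u_i=q^{-2i}$. Let $N$ be the length of the initial run of equal signs, and choose $z=\varepsilon_1q^{2N+1}$. As $q\to\infty$, the first $N$ terms tend to $\log2$ and the others tend to zero. Also $\mathbb EN=2-2^{1-k}$. For general $d$, place one such design on each coordinate axis. ∎

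**Tools for the remaining proofs.** We work on the event
$$\max_i\sum_j\Omega_{ij}\le2\Delta,\qquad\|\Omega-(\Delta/n)\mathbf 1\mathbf 1^T\|\le C\sqrt\Delta, \tag{5}$$
$$\max_i|x_i|^2\le C\log n,\qquad\max_i\sum_j\Omega_{ij}|x_j|^2\le C\Delta. \tag{6}$$
The norm bound follows from Vu's theorem [15]: in our range of $\Delta$, a symmetric matrix with independent centered entries, bounded by one and of variance at most $\Delta/n$, has norm at most $(2+o(1))\sqrt\Delta$. The other bounds follow from Gaussian tails and Bernstein's inequality.

*Change of measure.* Condition on $\Omega$. Let $\mathbb P_0$ be the law under which the observed signs are uniform and independent of $X$. Under the true law, their conditional means are $\tanh(x_i^T\Theta x_j/\sqrt\Delta)$. On (6), the likelihood ratio of the pairs meeting a set $S$ has conditional second moment at most $e^{C|S|\log n}$. If an event $\mathcal E$ involves no other signs, Cauchy–Schwarz gives
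$$\mathbb P(\mathcal E\cap(6))\le\mathbb P_0(\mathcal E)^{1/2}e^{C|S|\log n}. \tag{7}$$

*Rounding.* Let $[t]$ be the point of $n^{-3}\mathbb Z\cap[-n^3,n^3]$ nearest to $t$, with a fixed rule for ties. Then $\phi(\pm t)\le\phi(\pm[t])+2n^{-3}$ for all real $t$. We also use the following bound [16]: $m$ polynomials of bounded degree in $N$ variables realize at most $(Cm)^N$ sign vectors.

**Proof of Lemma 2.** Couple each observed sign with a uniform sign so that they differ with probability $O(\log n/\sqrt\Delta)$. Given $X$, the matrix $B-B^0$ has independent bounded entries, with variances summing to $O(\sqrt\Delta\log n)$ in each row. The matrix Bernstein inequality puts it within $O(\Delta^{1/4}\log n)$ of its mean. Expanding $\tanh$, that mean is $\sqrt\Delta\,X\Theta X^T/n+o(\sqrt\Delta)$ in operator norm.

The matrix $W$ is independent of $X$ and obeys the semicircle law, since its entries are uniformly small and have variance $1/n$. With [15], this proves (i).

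For such a $W$ and an independent Gaussian $X$, the $k$-th eigenvalue of $W+X\Theta X^T/n$ tends to $\lambda(\theta_k)$ [2, Theorem 2.1]. For $\theta_k>1$, set $R_k=(\lambda_k-W)^{-1}$ and $f_k=(\theta_k^2-1)^{1/2}R_kX_k$. Given $W$, the entries of $f_k$ are Gaussian with bounded variance. Concentration of quadratic forms and the semicircle law give
$$X_{k'}^TR_kX_k/n\to\delta_{kk'}/\theta_k,\qquad X_{k'}^TR_{k'}R_kX_k/n\to\delta_{kk'}/(\theta_k^2-1).$$
Together with $WR_k=\lambda_kR_k-I$, these imply (ii). ∎

**Proof of Lemma 3.** Let $Z,Z'$ have rows of norm at most $M$. Applying (5) to the entrywise products of their columns gives
$$\frac1\Delta\sum_{i<j}\Omega_{ij}(z_i\cdot z_j)(z_i'\cdot z_j')=\frac{|Z^TZ'|^2}{2n}+O\Big(\frac{nM^4}{\sqrt\Delta}\Big). \tag{8}$$
Since $\log\cosh t=t^2/2+O(t^4)$ and $M^8/\Delta\to0$, this proves (2).

Now let $Z$ be arbitrary and put $t_{ij}=z_i\cdot z_j/\sqrt\Delta$. For a set $S$ of nodes, there are at most $e^{C|S|\log n}$ arrays $([t_{ij}])_{i,j\in S}$. For a uniform sign $\varepsilon$,
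$$\mathbb Ee^{\phi(\varepsilon t)/2}=\frac{\cosh(t/2)}{\sqrt{\cosh t}}\le e^{-c\min(t^2,1)}.$$
Use Markov's inequality for each array, then (7), then a union bound over arrays and sets. For all $S$ and $Z$, we obtain
$$\sum_{i<j\in S}\phi(B_{ij}t_{ij})\le C|S|\log n-c\sum_{i<j\in S}\Omega_{ij}\min(t_{ij}^2,1). \tag{9}$$

If $F(Z)\ge0$, taking $S=[n]$ shows that $\sum\Omega_{ij}\min(t_{ij}^2,1)\le Cn\log n$. Split $H$ into $C$ classes within which all angles between the $z_i$ are at most $\pi/3$. In a class $H'$ we have $t_{ij}\ge M^2/(2\sqrt\Delta)$. By (5),
$$\frac{M^4}\Delta\Big(\frac{\Delta|H'|^2}n-Cn\sqrt\Delta\Big)\le Cn\log n .$$
Thus $|H|\le Cn(\log n)^{-7/2}\le h_n$. By (9) with $S=H$, pairs of hubs contribute at most $o(n)$. This proves (3). ∎

**Proof of Lemma 4.** Fix $H$, and let $\omega_j$ be row $j$ of $(G,X)$. For $j\notin H$ and $T\in\mathbb R^{(d+r)\times d}$, define
$$\Psi_j(u,T)=\sup_z\Big\{\sum_{i\in H}\phi(B_{ij}u_i\cdot z)+\omega_j\cdot Tz-\frac{|Tz|^2}{4L}\Big\}\ge0 .$$

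Under $\mathbb P_0$ and given $\Omega$, these variables are independent. By Theorem 1, their means are at most $Ld$. As $z$ varies, the vector $([u_i\cdot z])_i$ takes at most $n^C$ values, and $\mathbb Ee^{\phi(\varepsilon t)}=1$. The last two terms total at most $L|\omega_j|^2$. Hence $\Psi_j$ has subexponential norm $O(\log n)$. For fixed $(u,T)$ and $\epsilon\in(0,1)$, Bernstein's inequality gives
$$\mathbb P_0\Big(\sum_{j\notin H}\Psi_j>Ldn+\epsilon n\Big)\le e^{-c\epsilon^2n/\log^2n}. \tag{10}$$

To make this uniform, call two values of $(u,T)$ equivalent if they produce the same set of rounded vectors $\big(([u_i\cdot z])_i,[Tz]\big)$ as $z$ ranges over $\mathbb R^d$. This set is determined by the sign vectors of an affine arrangement of $n^C$ hyperplanes in $\mathbb R^d$. These in turn are determined by the signs of the minors of the homogenized coefficient matrix, with the hyperplane at infinity included [17, Chapter 3]. The minors are $n^C$ polynomials of bounded degree in $(u,T)$. There are therefore at most $e^{Ch_n\log n}$ classes.

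We may assume that $|\omega_j|\le n$ for all $j$. If the expression defining $\Psi_j$ is nonnegative at $z$, then $|Tz|\le Cn$ and every $B_{ij}u_i\cdot z\ge-Cn^2$. In this range, the rounded vector determines the expression up to $O(n^{-2})$. So equivalent parameters give values of $\Psi_j$ within $O(n^{-2})$.

Since $h_n\log n=o(n/\log^2n)$, we can combine (7) and (10) with a union bound over $H$ and one representative of each class. This gives $\sum_j\Psi_j(u,T)\le Ldn+o(n)$, uniformly.

Finally, write $Z=OK$. By continuity of $\Gamma_H$, we may assume that $K$ is invertible. Choose $T$ with $ZT^T=2L\,OO^T(G,X)$. Evaluating the $j$-th supremum at $z_j$ yields
$$\sum_{j\notin H}\Psi_j\ge\Gamma_H(u,Z)+L|O^T(G,X)|^2,$$
which proves the lemma. ∎

**Proof of Lemma 5.** We use Lindeberg replacement and the smooth form of the Sudakov–Fernique comparison, following [18].

Partition $\mathcal Z$ into $e^{Cn\log n}$ cells of diameter at most $n^{-10}$. Replace each cell by one point carrying the supremum of $U$ on that cell. Both expected suprema change by $o(1)$. Next replace each maximum by $\beta^{-1}\log\sum\exp(\beta\,\cdot)$, with $\beta=\log^2n$. The error is $O(n/\log n)$.

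The third derivative of the first smoothed maximum in one sign is at most $C\beta^2M^6\Delta^{-3/2}$. Replacing the at most $n\Delta$ signs by standard Gaussians therefore changes its expectation by $O(n\beta^2M^6/\sqrt\Delta)=o(n)$.

The resulting Gaussian process has covariance (8). Put $N=Z^TZ$ and $N'=Z'^TZ'$. The increment variance of the $G$-process between $Z$ and $Z'$, minus that of this process, equals
$$\frac{|N-N'|^2+2\,|Z^TZ'-N^{1/2}N'^{1/2}|^2}{2n}+O\Big(\frac{nM^4}{\sqrt\Delta}\Big).$$
The first term is nonnegative. Gaussian interpolation thus bounds the first expected smoothed maximum by the second, up to $O(\beta nM^4/\sqrt\Delta)=o(n)$.

Finally, the left side of the lemma is a convex function of the signs. By (8), its Lipschitz constant is $O(\sqrt n)$. Talagrand's convex concentration inequality [19] gives the stated probability. ∎

**Proof of Lemma 6.** Let $D=\frac12b\Theta b^T$. The terms involving $Q$ are at most $|a+D|^2$, with equality only for $Q=2(a+D)$.

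Work in an orthonormal eigenbasis $p_1,\dots,p_d$ of $D$. Put
$$\alpha_i=p_i^Tap_i,\qquad\beta_i=b^Tp_i,\qquad c_i=\alpha_i^2+|\beta_i|^2\le1,\qquad\vartheta_i=\beta_i^T\Theta\beta_i/|\beta_i|^2,$$
with $\vartheta_i=0$ if $\beta_i=0$. The diagonal entries of $a+D$ are $m_i=\alpha_i+\vartheta_i|\beta_i|^2/2$. Because $c_i\le\sqrt{c_i}$,
$$|m_i|\le\sqrt{c_i}\,\max_{0\le t\le1}\{t+\vartheta_i(1-t^2)/2\}=\sqrt{c_i}\,\lambda(\vartheta_i)/2 .$$
Let $\chi(\theta)=(\lambda(\theta)^2/4-L)_+$. Since $L>1$, the objective is at most
$$Ld+\sum_i(m_i^2-Lc_i)-(L-1)\sum_{i\ne j}(p_i^Tap_j)^2\le Ld+\sum_i\chi(\vartheta_i).$$

The nonzero vectors $\Theta^{1/2}\beta_i$ are orthogonal. Their normalizations $w_i$ satisfy $1/\vartheta_i=\sum_kw_{ik}^2/\theta_k$. The function $t\mapsto\chi(1/t)$ is convex on $(0,\infty)$ and strictly convex on $(0,1/\theta_c)$. Hence
$$\sum_i\chi(\vartheta_i)\le\sum_k\Big(\sum_iw_{ik}^2\Big)\chi(\theta_k)\le\sum_{k\le d}\chi(\theta_k)=\Phi-Ld .$$
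The second inequality holds because the weights in parentheses are at most one and sum to at most $d$.

Suppose now that equality holds throughout. Then $a$ is diagonal in this basis. If $\vartheta_i>\theta_c$, then $c_i=1$ and $2m_i=\lambda(\vartheta_i)$, and strict convexity forces $w_i$ to be supported on $\{k:\theta_k=\vartheta_i\}$. By orthogonality, no value of $\vartheta_i>\theta_c$ occurs more often than it does among the $\theta_k$. Since $\chi$ is strictly increasing above $\theta_c$, these values are exactly $\theta_1,\dots,\theta_s$.

Any remaining $w_i$ must be supported where $\chi(\theta_k)=0$. Remaining indices exist only if $s<d$, and then regularity gives $\vartheta_i<\theta_c$. Equality forces $c_i=0$ for them. The assertions about $Q$, $\gamma$ and $b$ follow. ∎

**Proof of Lemma 7.** For $k\le s$, use $\sqrt{\lambda_k}f_k$ as column $k$. In each other column, we use the following construction, with its own set of designated nodes. A designated node has zero entries in every column except its own.

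Fix integers $k_0,K$ and reals $\kappa\in(0,1)$, $q>1$. Designate $K$ levels of $\lceil\kappa n/\Delta\rceil$ nodes each. Give the nodes at level $t$ the coordinate $\sqrt\Delta\,q^{2(K-t)+2}$.

For an undesignated node $j$, list its observed partners in these levels, in increasing order of level. Call $j$ good if the first $k_0+1$ partners exist and lie on distinct levels. Each level contains a partner with probability at least $1-e^{-\kappa}$. Given that it does, it contains a second with probability at most $\kappa$. Thus $j$ is good with probability arbitrarily close to one, if $\kappa$ is small and then $K$ is large.

For good $j$, let $N_j\le k_0$ be the length of the initial run of equal signs among its first $k_0$ partners. Let $t_j$ be the level of the last partner in this run. Give $j$ the coordinate $\pm q^{-2(K-t_j)-1}$, with the sign of the run. Give the other undesignated nodes the coordinate zero.

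Each partner in the run contributes at least $\phi(q)$. Every other partner contributes at least $-2/q$, and the expected number of partners is at most $2K$. Given $X$, the signs are asymptotically uniform and the contributions of different $j$ are independent. Take $k_0$ large, then $\kappa$ small, then $K$ large, then $q$ large. By Chebyshev's inequality, this column contributes at least $(L-\epsilon)n$, for any prescribed $\epsilon>0$.

There are $O(n/\Delta)$ designated nodes. The expected number of observed pairs among them is $O(n/\Delta)$, and each costs $O(\sqrt\Delta)$. Their total cost is $o(n)$. By (2) and Lemma 2, pairs of undesignated nodes contribute $n\sum_{k\le s}\lambda_k^2/4+O(n/q^2)+o(n)$. Adding the contributions proves the lemma. ∎

**Proof of Theorem 2.** It suffices to consider $Z$ with $F(Z)\ge0$. By Lemma 3, $|H|\le h_n$. By Lemma 4, $\Gamma_H\le Ldn+o(n)$. The quartic term in (2) then forces $|Z^\circ|^2\le C_0n$. By Lemmas 2 and 3,
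$$F(Z)\le\tfrac12\langle Z^\circ Z^{\circ T},W\rangle+\frac{|Z^{\circ T}X\Theta^{1/2}|^2}{2n}-\frac{|Z^{\circ T}Z^\circ|^2}{4n}+\Gamma_H(u,Z^\circ)+o(n). \tag{11}$$

*The value.* Fix $H$. Condition on $\Omega$, $X$ and the signs of the pairs meeting $H$. The observed entries of $B^0$ outside $H$ remain independent uniform signs. Apply Lemma 5, taking for $U(Z^\circ)$ the supremum over $u$ of the second, third and fourth terms of (11). There are $e^{o(n)}$ sets $H$, so its conclusion holds for all of them at once.

Write $Z^\circ=\sqrt n\,OQ^{1/2}$, where $Q=Z^{\circ T}Z^\circ/n$ and $O$ has orthonormal columns vanishing on $H$. Put
$$a=O^TG/\sqrt n,\qquad b=O^TX/\sqrt n,\qquad\gamma=\Gamma_H/n .$$
The comparison process, divided by $n$, is then exactly the objective of (4).

Let $\mathcal E$ be the event that the conclusion of Lemma 4 holds and $\|(G,X)\|^2\le(1+o(1))n$. On $\mathcal E$, both constraints of (4) hold up to $o(1)$. By Lemma 6 and compactness, the comparison supremum is at most $\Phi n+o(n)$, for every $H$.

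With probability tending to one, the conditional probability of $\mathcal E$ over $G$ exceeds $1/2$. The comparison supremum is $O(\sqrt n)$-Lipschitz in $G$, so its mean and median differ by $O(\sqrt n)$. Its mean is therefore also at most $\Phi n+o(n)$. Thus $\sup F\le\Phi n+o(n)$, and Lemma 7 gives the limit.

*Parts 2 and 3.* Assume regularity and fix $\epsilon>0$. Repeat the argument, restricting $(u,Z^\circ)$ to those pairs for which at least one of the following holds:

- the spectrum of $Q$ is at distance at least $\epsilon$ from $(\lambda_1,\dots,\lambda_s,0,\dots,0)$;
- $|\gamma-L(d-s)|\ge\epsilon$;
- for some $k>s$, the projection of $X_k$ onto the span of $Z^\circ$ has norm at least $\epsilon\sqrt n$.

These restrictions involve only the variables on which we conditioned, so Lemma 5 still applies. The third implies that column $k$ of $b$ has norm at least $\epsilon$. By the equality statement of Lemma 6 and compactness, the restricted supremum is at most $(\Phi-\delta)n$ for some $\delta>0$. Hence no ML embedding satisfies any of the three conditions.

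This proves part 2, and part 3 for $Z^\circ$. By (6), the restriction of $X_k$ to $H$ has norm $o(\sqrt n)$. So for every $w\in\mathbb R^d$ and $s<k\le r$,
$$|X_k\cdot Zw|\le o(\sqrt n)\big(|Z^\circ w|+|(Z-Z^\circ)w|\big)\le o(\sqrt n)\,|Zw| .$$
This is part 3 for $Z$.

*Part 1.* Let $P=Z^\circ Z^{\circ T}/n$. Its leading eigenvalues tend to $\lambda_1,\dots,\lambda_s$ and the others tend to zero, which settles the case $s=0$. By (2), (3) and part 2,
$$\langle P,\bar B\rangle\ge\sum_{k\le s}\lambda_k^2-o(1).$$
Write $P=\sum_{m\le s}\kappa_m\Pi_m+o(1)$ in Frobenius norm. Here $\Pi_m$ is an orthogonal projection of rank $m$, $\kappa_m=\lambda_m-\lambda_{m+1}$ for $m<s$, and $\kappa_s=\lambda_s$.

Ky Fan's inequality gives $\langle\Pi_m,\bar B\rangle\le\sum_{k\le m}\hat\lambda_k$. The preceding display forces asymptotic equality whenever $\kappa_m>0$. For each such $m$ we have $\lambda_m>\lambda_{m+1}$, using regularity when $m=s$. This gap implies $|\Pi_m-\sum_{k\le m}e_ke_k^T|\to0$. Hence $|P-\sum_{k\le s}\lambda_ke_ke_k^T|\to0$. By Lemma 2, Algorithm 1 keeps exactly these $s$ eigenvalues. ∎**Proof of Corollary 1.** Put $\tilde x_i=\sqrt{2/\pi}\,x_i$ and $\tilde\theta_1=\pi\theta_1/2<\theta_c$. These parameters describe the same graph. Moreover, $\tilde x_i$ has the law of $\mathbb E[\xi\mid\mathrm{sign}\,\xi]$ for a standard Gaussian $\xi$.

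The variable $\Psi_j$ is convex in $\omega_j$, so Jensen's inequality preserves the bound $\mathbb E_0\Psi_j\le Ld$. The estimates (6) and $\|(G,\tilde X)\|^2\le(1+o(1))n$ also hold. The only other use of Gaussian positions was Lemma 2(ii). It is not needed for the limit or for part 3 when $s=0$. Those parts of the proof of Theorem 2 therefore apply with $(\tilde X,\tilde\theta_1)$. ∎

## References

[1] L. O'Connor, M. Médard and S. Feizi, "Maximum likelihood latent space embedding of logistic random dot product graphs," arXiv:1510.00850.

[2] F. Benaych-Georges and R. R. Nadakuditi, "The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices," *Advances in Mathematics*, 2011.

[3] Y. Deshpande, E. Abbe and A. Montanari, "Asymptotic mutual information for the balanced binary stochastic block model," *Information and Inference*, 2017.

[4] P. Hoff, A. Raftery and M. Handcock, "Latent space approaches to social network analysis," *JASA*, 2002.

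[5] M. Davenport, Y. Plan, E. van den Berg and M. Wootters, "1-bit matrix completion," *Information and Inference*, 2014.

[6] Z. Ma, Z. Ma and H. Yuan, "Universal latent space model fitting for large networks with edge covariates," *JMLR*, 2020.

[7] Y. Tian, J. Sun and Y. He, "Bridging theory and practice: statistical inference for latent space models of networks," arXiv:2605.08677.

[8] U. Dalavai and S. Chandna, "Likelihood-based estimation of logistic random dot product graphs under partial observation," arXiv:2612.24911.

[9] C. Grant, A. Jagannath and J. Ko, "Pseudo-maximum likelihood theory for high-dimensional rank one inference," arXiv:2503.01708.

[10] H. Chardon, R. Pathak and N. Zhivotovskiy, "Beyond modern asymptotics for log-likelihood ratios in logistic regression," arXiv:2608.02507.

[11] T. Cover, "Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition," *IEEE Transactions on Electronic Computers*, 1965.

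[12] E. Candès and P. Sur, "The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression," *Annals of Statistics*, 2020.

[13] R. Koenker and G. Bassett, "Regression quantiles," *Econometrica*, 1978.

[14] C. Stein, "Estimation of the mean of a multivariate normal distribution," *Annals of Statistics*, 1981.

[15] V. Vu, "Spectral norm of random matrices," *Combinatorica*, 2007.

[16] R. Pollack and M.-F. Roy, "On the number of cells defined by a set of polynomials," *C. R. Acad. Sci. Paris*, 1993.

[17] A. Björner, M. Las Vergnas, B. Sturmfels, N. White and G. Ziegler, *Oriented Matroids*, Cambridge University Press, 1999.

[18] S. Chatterjee, "A simple invariance theorem" and "An error bound in the Sudakov–Fernique inequality," arXiv preprints, 2005.

[19] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.
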